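# Seasonal lot-sizing with remanufacturing: One period of cheap return inventory makes it PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** Arulselvan, Akartunalı and van den Heuvel solved economic lot-sizing with remanufacturing in polynomial time when costs are time invariant and returns are at least as expensive to hold as serviceables. We study how far this result can be extended. Call a period exceptional if it violates the holding cost condition. Suppose that the data of one season repeat forever and that the long-run average cost is to be minimized exactly. We assume time invariant unit costs, positive holding costs, returns between one third and two thirds of demand, and set-ups that cost no more than storing a season's demand for a season. The problem is then polynomially solvable if no period is exceptional, and PSPACE-complete if one period per season is exceptional. It is also PSPACE-complete when all costs are time invariant and the holding cost condition is dropped. For a finite horizon $T$ with time invariant unit costs and $k$ exceptional periods, we give a $T^{O(k+1)}$ algorithm. Under the exponential time hypothesis, the exponent has to grow linearly in $k$.

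**Keywords** Lot-sizing; Remanufacturing; Complexity; PSPACE-completeness; Seasonal demand

## 1 Introduction

In economic lot-sizing with remanufacturing (ELSR), a firm meets known demands by manufacturing new items or by remanufacturing returned ones. Each process has its own set-up cost. Returns wait in one inventory and finished items, called serviceables, wait in another. The firm wants a plan with the least total cost of production and storage. Demands and returns often follow a seasonal pattern. The input is then a single season, and the natural objective is the long-run cost per season. The plan may differ from one season to the next, since both inventories are carried over.

Without returns, the problem is polynomially solvable over a finite horizon [13] and with periodic data over an infinite horizon [5]. Golany, Yang and Yu [4] studied the model with returns. With separate set-ups it is NP-hard even for time invariant costs [10,12]. Arulselvan, Akartunalı and van den Heuvel [1] ruled out an FPTAS for general costs unless P=NP. They also gave an $\mathcal O(T^6)$ algorithm under two assumptions: costs are time invariant, and holding a return costs at least as much as holding a serviceable. We know of no published lower bound that places ELSR with seasonal data beyond NP.

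We show that these two assumptions play very different roles. For the *moderate* seasonal instances of Definition 1, the complexity is as follows.

| Periods in which returns are cheaper to hold | Set-up and holding costs | Complexity |
|---|---|---|
| none | may vary within the season | polynomial |
| one per season | may vary within the season | PSPACE-complete |
| all | time invariant | PSPACE-complete |

Each hard instance in the second row moves to the first row when a single holding cost coefficient is raised. The hardness results also limit the search for formulations proposed in [1]. Unless NP=PSPACE, the last two rows have no efficiently constructible exact formulation, even with integer variables. Our reductions use exponentially large numbers and concern exact optimization.

PSPACE-hardness of periodic optimization problems goes back to Orlin [8]. The closest published work to our proofs concerns counters. Reachability for a counter with lower and upper bounds is PSPACE-complete [3], and so is minimizing its average value [2]. With only a lower bound, the latter problem is shown in [2] to be NP-hard and in PSPACE. ELSR has no capacities that could supply an upper bound, so we prove the counter results that we need from scratch.

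Section 2 defines the problems. Section 3 proves the two PSPACE-hardness results and a lower bound for finite horizons. Section 4 gives the corresponding algorithms, and Section 5 lists open problems.

## 2 Problem description

Period $t\in\{1,\dots,T\}$ has demand $D_t$ and returns $R_t$. We manufacture $x_t$ items, remanufacture $y_t$ items, and end the period with $p_t$ returns and $q_t$ serviceables. The set-up costs are $f^m_t,f^r_t$ and the holding costs are $h^m_t,h^r_t$. The unit costs $l^m,l^r$ are time invariant throughout the paper. All data are nonnegative integers written in binary. With $p_0=q_0=0$, the problem is

$$\min\sum_{t=1}^T\left(f^m_t\mathbb I_{x_t>0}+f^r_t\mathbb I_{y_t>0}+l^mx_t+l^ry_t+h^r_tp_t+h^m_tq_t\right)\qquad\text{(ELSR)}$$

$$p_t=p_{t-1}+R_t-y_t,\qquad q_t=q_{t-1}+x_t+y_t-D_t,\qquad x_t,y_t,p_t,q_t\ge0 .$$

For fixed set-ups this is a minimum cost flow problem, so it suffices to consider integer plans. Period $t$ is *exceptional* if $h^r_t<h^m_t$.

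Let $X_t,Y_t,\mathcal D_t,\mathcal R_t$ be the cumulative manufacturing, remanufacturing, demand and returns up to period $t$. Writing $e_t:=p_t+q_t$ for the total stock, we have

$$p_t=\mathcal R_t-Y_t,\qquad q_t=X_t+Y_t-\mathcal D_t,\qquad e_t=X_t+\mathcal R_t-\mathcal D_t .$$

A *seasonal instance* lists the data of $n$ periods, called a season, which then repeat. Let $\mathrm{OPT}(N)$ be the optimal cost for $T=Nn$, and let

$$\rho:=\liminf_{N\to\infty}\mathrm{OPT}(N)/N .$$

*Seasonal ELSR* asks whether $\rho\le\lambda$ for a given rational $\lambda$. Write $D:=\mathcal D_n$, $R:=\mathcal R_n$ and $H:=\sum_{t=1}^nh^m_t$.

**Definition 1** A seasonal instance is *moderate* if all holding costs are positive, $0<D/3\le R\le 2D/3$, and every set-up cost is at most $HD$.

All seasonal instances produced by our reductions are moderate.

## 3 Complexity

### 3.1 An auxiliary problem

We first study a single stock that is changed by moves from a fixed list. In the reductions, this stock will be the return inventory between seasons.

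**Definition 2** A *move* is an integer triple $(d,w,c)$ with $w\ge1$. It can be made at an integer level $z\ge0$ if $z':=z+d\ge0$. It then leads to level $z'$ and costs $wz'+c$. We write $(d,c)$ when $w=1$.

A *menu* is a finite list of moves. A *walk* is a nonempty sequence of moves, each made at the level reached by the previous one. A menu is *null* if some closed walk from level 0 has cost 0. It is *positive* if every closed walk has positive cost.

Each reduction below simulates a menu but also permits unintended steps. The next lemma shows that these are harmless when they are expensive enough.

**Lemma 1** *Let a positive menu have $|c|\le g$ for all moves, and put $G:=(g+2)^2$. Consider a sequence of $\ell$ steps. Some steps, called faults, cost at least $G+1$ each, and every maximal run of the other steps is a walk. Then the total cost is at least $\ell/G-G$. If the steps are instead arranged in a cycle, the total cost is positive.*

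*Proof.* A walk of $j$ moves that end at distinct levels costs at least $\sum_{i=0}^{j-1}(i-g)\ge j-G+1$. If it is closed, it also costs at least 1, and hence at least $j/G$. Every walk decomposes into simple cycles and a simple path. So any walk of $j$ moves costs at least $j/G-G$.

A sequence with $s$ faults contains at most $s+1$ maximal walks. Its cost is therefore at least
$$(\ell-s)/G-(s+1)G+s(G+1)\ge \ell/G-G .$$
A cycle with $s\ge1$ faults contains at most $s$ maximal walks, so it costs at least $s$. A cycle without faults is a closed walk. $\square$

We call $G$ a *threshold* of the menu, whether or not the menu is positive. An *affine menu* consists of the moves $(\alpha(b),\gamma(b))$ for $b\in\{0,1\}^m$, where $m\ge 2$ and

$$\alpha(b)=\alpha_0+\sum_{i=1}^m\alpha_ib_i,\qquad \gamma(b)=\gamma_0+\sum_{i=1}^m\gamma_ib_i .$$

It is given by its integer coefficients.

**Lemma 2** *It is PSPACE-hard to distinguish null affine menus from positive ones.*

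*Proof.* Take a deterministic polynomial space machine and an input. Encode the configurations by integers in $[0,2^s)$, with 0 for the initial one. We may assume that there is a unique accepting configuration $a$ and that it is its own successor.

Represent configuration $\sigma$ at time $j$ by the node $3(j2^s+\sigma)$, and put $W:=3(4^s+a)$. Let $E$ be the set of pairs of nodes $(u,v)$ with $v\le W$ that describe one step of the machine. Then $u<v$ for every pair, and membership in $E$ can be tested in polynomial time. The input is accepted exactly when $E$ contains a path from 0 to $W$.

We construct three menus in turn. Each is null if this path exists and positive otherwise.

*Step 1: storing node $u$ as level $u^2$.* The menu $\mathcal M_0$ consists of the *reset* $(-W^2,1,-\tfrac23W^3)$ and, for each $(u,v)\in E$, the move

$$\left(v^2-u^2,\ v-u,\ \tfrac23(v^3-u^3)-(v-u)v^2\right).$$

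Let $\Phi(z):=\frac23z^{3/2}$. Subtracting $\Phi(z')-\Phi(z)$ from the cost of each move does not change the cost of a closed walk. If the move for $(u,v)$ is made at level $u^2+\varepsilon$, its adjusted cost is

$$\int_0^\varepsilon\left(v-u-\sqrt{v^2+\xi}+\sqrt{u^2+\xi}\right)d\xi .$$

The integrand is strictly increasing and vanishes at 0. So the integral is nonnegative, and it is zero only for $\varepsilon=0$. A reset at level $W^2+\varepsilon$ requires $\varepsilon\ge0$ and has adjusted cost
$$\varepsilon+\Phi(W^2+\varepsilon)-\Phi(W^2)-\Phi(\varepsilon)\ge\varepsilon .$$

Thus every closed walk has nonnegative cost, with equality exactly when all its moves have $\varepsilon=0$. A closed walk must contain a reset, so one of cost zero traces a path from 0 to $W$. Conversely, such a path followed by the reset gives a closed walk of cost zero, with all levels at most $W^2$.

*Step 2: making $w=1$.* The number $G_0:=(W^3+2)^2$ is a threshold of $\mathcal M_0$. Put $M:=8G_0$. The menu $\mathcal M_1$ consists of the *idle* move $(-M,0)$ and, for each $(d,w,c)\in\mathcal M_0$, the move

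$$\bigl(d+(w-1)M,\ c-Mw(w-1)/2\bigr).$$

This move followed by $w-1$ idle moves has the same effect and cost as $(d,w,c)$. So $\mathcal M_1$ is null if $\mathcal M_0$ is.

Now let $\mathcal M_0$ be positive and take a closed walk of $\mathcal M_1$. Put $A(z):=\sum_{i\ge1}\max\{z-iM,0\}$ and add $A(z')-A(z)$ to the cost of each move. Since $z'+A(z')=A(z'+M)$, idle moves now cost zero. Any other move has $z+d\ge0$, because $d>0$ or $w=1$. Its adjusted cost is

$$w(z+d)+c+A(z+d)-A(z). \tag{1}$$

If $z<M/2$, then $z+d<M$ and (1) is the cost of the move in $\mathcal M_0$. The level remains congruent to $z+d$ modulo $M$ until the next non-idle move. If that move also starts below $M/2$, it starts at $z+d$.

If $z\ge M/2$, then $A(z)-A(z+d)\le W^2z/M\le z/2$. So (1) is at least $M/4-2W^3\ge G_0+1$, and we declare the move a fault.

The walk contains a non-idle move. Lemma 1, applied to the cycle of its non-idle moves, shows that its cost is positive.

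*Step 3: making the menu affine.* In polynomial time we can build a circuit of NAND gates whose possible outputs are exactly the moves of $\mathcal M_1$, in two's complement. The input names a move, and invalid names give the idle move.

Introduce a binary variable for each wire and a binary slack variable for each gate. A gate with inputs $b_1,b_2$ has the correct output $b_3$ exactly when
$$b_1+b_2+2b_3-b_4-2=0$$
for some value of its slack $b_4$. The left side always lies in $[-3,2]$. Multiply these expressions by distinct powers of 4 and add them. The resulting affine function $\eta(b)$ vanishes exactly when all of them do. Hence $\mathcal M_1=\{(d(b),c(b)):\eta(b)=0\}$ for affine functions $d,c$.

Let $B$ bound $|d(b)|$ and $|c(b)|$ over all binary $b$. Put $G_1:=(B+2)^2$ and $V:=3B+2G_1+2$. The final menu has $\alpha:=d+V\eta$ and $\gamma:=c$. It contains $\mathcal M_1$, so it is null if $\mathcal M_1$ is.

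Let $\mathcal M_1$ be positive and take a closed walk of the final menu. Call a move *high* if it ends at level at least $V-B$. A move with $\eta(b)\ne0$ has $|\alpha(b)|\ge V-B$, so it is high or directly follows a high move. Declare all high moves and their successors to be faults. If there are $j$ high moves, there are at most $2j$ faults. Their total cost is at least $j(V-B)-2jB=2j(G_1+1)$. After we spread this cost evenly over the faults, Lemma 1 shows that the walk has positive cost.

All numbers have polynomially many bits, so the reduction takes polynomial time. $\square$

Next we replace the $2^m$ moves of an affine menu by $2m+1$ moves.

**Lemma 3** *It is PSPACE-hard to distinguish null from positive menus that are listed explicitly as $(d_1,c_1),\dots,(d_n,c_n)$, with $d_1\le\dots\le d_n$ and $0<d_n<-d_1$.*

*Proof.* Take an affine menu with threshold $G$. Define

$$\gamma_0':=m\alpha_0+(m+1)\gamma_0,\qquad \gamma_i':=(i-1)\alpha_i+(m+1)\gamma_i\quad(1\le i\le m),$$

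$$\Delta:=\max_{0\le i\le m}\bigl((m+1)|\alpha_i|+|\gamma'_i|\bigr),\qquad Q:=(m+2)\Delta+(m+1)(G+1).$$

For $1\le i\le m$ and $\beta\in\{0,1\}$, the new menu has an *up move of type $i$*,

$$\bigl(2iQ+\alpha_i\beta,\ (i^2-2(m+1)i)Q+\gamma_i'\beta\bigr).$$

It also has one *down move*,

$$\Bigl(-m(m+1)Q+\alpha_0,\ Q\sum_{t=1}^mt^2+\gamma'_0\Bigr).$$

All up moves raise the level, and the condition $0<d_n<-d_1$ holds because $m\ge2$.

A closed walk splits into *rounds*, each consisting of $r\ge0$ up moves and then the down move. Give the up moves of a round the positions $t=m-r+1,\dots,m$, and denote them by $(d^{(t)},c^{(t)})$. A round from level $z$ to level $z'$ costs

$$rz+z'+\sum_{t=m-r+1}^m\left((m+1-t)d^{(t)}+c^{(t)}\right)+Q\sum_{t=1}^mt^2+\gamma_0'. \tag{2}$$

A move of type $i$ in position $t$ contributes to the first sum the amount

$$\bigl((i-t)^2-t^2\bigr)Q+\bigl((m+1-t)\alpha_i+\gamma_i'\bigr)\beta .$$

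Call a round *regular* if $r=m$ and each position $t$ holds a move of type $t$. Let $b$ collect its values of $\beta$. Then $z'=z+\alpha(b)$, and (2) equals $(m+1)(z'+\gamma(b))$. Such a round is possible whenever $z,z'\ge0$. Hence a null affine menu yields a null menu.

In any round, the contribution of a position $t\ge1$ is at least $((i-t)^2-t^2)Q-\Delta$. The contribution of a position $t\le0$ is at least what the same move would contribute at $t=0$, which is at least $Q-\Delta\ge 0$. An irregular round has $r<m$, or $r>m$, or a move of the wrong type. In each case (2) is at least
$$Q-(m+2)\Delta=(m+1)(G+1).$$
Divide all costs by $m+1$ and regard the irregular rounds as faults. By Lemma 1, a positive affine menu yields a positive menu. $\square$

### 3.2 Time invariant costs

As in the reductions of [1,12], we make serviceables expensive to hold, so that each demand is met by a single process in its own period. The cost of holding returns then reproduces the cost of a walk.

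**Theorem 1** *Seasonal ELSR is PSPACE-hard for moderate instances with time invariant costs, even if $f^m=f^r$, $l^m=l^r=0$ and $h^r=1$.*

*Proof.* We reduce from Lemma 2. Take an affine menu with threshold $G$, and put

$$n:=4m,\qquad \delta_i:=(4i-2)\alpha_i+n\gamma_i,\qquad S:=\sum_{i=0}^m|\alpha_i|.$$

Let $\sigma_1:=S+\alpha_0$ and $\sigma_m:=-S$, and let $\sigma_i:=0$ otherwise. The season consists of $m$ groups of four periods. Group $i$ has the following data.

| Period | $4i-3$ | $4i-2$ | $4i-1$ | $4i$ |
|---|---|---|---|---|
| Demand | 0 | $Q$ | $2Q+\delta_i+\alpha_i$ | $Q+\delta_i$ |
| Returns | 0 | $2Q+\delta_i+\alpha_i+\sigma_i$ | 0 | 0 |

Call the multiple of $Q$ in each entry its *nominal* value. Let $\Delta$ be $|\alpha_0|+|\gamma_0|$ plus the sum of the absolute deviations from the nominal values over the season. This number does not depend on $Q$. Set

$$Q:=11m\Delta+n(G+1),\qquad K:=2mQ+n\Delta+n(G+1),$$

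and take $f^m=f^r=K$ and $h^m=(3m+1)K$. Since $|D-4mQ|\le\Delta$ and $|R-2mQ|\le\Delta$, the instance is moderate.

*Regular seasons.* Call a season *clean* if $q_t=0$ in all its periods and it has at most $3m$ set-ups. The first period has no demand, so no serviceables enter a clean season. Each of its $3m$ positive demands is therefore met by exactly one process. A clean season is *regular* if each group $i$ remanufactures either

- only in its third period, in which case we put $b_i=0$, or
- only in its second and fourth periods, in which case we put $b_i=1$.

Let $z$ and $z'$ be the return stocks entering and leaving a regular season. For $b=0$ we have $z'=z+\alpha_0$. Changing $b_i$ from 0 to 1 adds $\alpha_i$ to $z'$. With $\omega:=n-4i+2$, it adds to $\sum_{t=1}^np_t$ the amount

$$\omega(2Q+\delta_i+\alpha_i)-(\omega+1)Q-(\omega-1)(Q+\delta_i)=\omega\alpha_i+\delta_i=n(\alpha_i+\gamma_i).$$

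Consequently
$$z'=z+\alpha(b),\qquad \sum_{t=1}^np_t=n\bigl(z'+\gamma(b)\bigr)+\Lambda,$$
where $\Lambda$ is independent of $z$ and $b$. Evaluating this algebraic identity at $z=0$, $b=0$ determines $\Lambda$ and gives $\Lambda\le2mQ+n\Delta$. With $\lambda:=3mK+\Lambda$, a regular season costs exactly $\lambda+n(z'+\gamma(b))$.

Such a season is feasible whenever $z,z'\ge0$. Indeed, the stock after group $i<m$ is $z+S+\alpha_0+\sum_{j\le i}\alpha_jb_j\ge0$, and within a group the stock does not rise after the returns have arrived.

*Other seasons.* We claim that every other season costs at least $\lambda+n(G+1)$. A season that is not clean costs at least $(3m+1)K$, which suffices.

In a clean season, consider a group entered with $s\ge0$ returns. Let $a_1,a_2,a_3\in\{0,1\}$ indicate remanufacturing in its last three periods. The sum of its four return stocks is at least

$$4s+(6-3a_1-4a_2-a_3)Q-3\Delta,$$

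and feasibility requires $s\ge(a_1+2a_2+a_3-2)Q-\Delta$. The sum is therefore at least $\mu Q-7\Delta$, with $\mu$ as follows.

| $a_1a_2a_3$ | 010 | 101 | 100 | 110 | 001 | 011 | 000 | 111 |
|---|---|---|---|---|---|---|---|---|
| $\mu$ | 2 | 2 | 3 | 3 | 5 | 5 | 6 | 6 |

A clean season that is not regular thus has
$$\sum_{t=1}^np_t\ge(2m+1)Q-7m\Delta\ge\Lambda+n(G+1),$$
which proves the claim.

If the menu is null, repeating its closed walk of cost zero gives $\rho\le\lambda$. If it is positive, subtract $\lambda$ from the cost of each season and divide by $n$. Regular seasons become moves and all others become faults. Lemma 1 gives $\mathrm{OPT}(N)\ge\lambda N+n(N/G-G)$, so $\rho>\lambda$. $\square$

### 3.3 One exceptional period

We now represent an explicit menu by a *block* of periods, of which only the last is exceptional. The period in which we switch from manufacturing to remanufacturing selects the move.

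Take moves $(d_1,c_1),\dots,(d_n,c_n)$ with $d_1\le\dots\le d_n$, a penalty $P\geq 1$, and an integer $R>\max\{d_n,0\}$. Put $d_{n+1}:=R$. The block has $n$ periods. It receives $R$ returns in period 1 and none later, and its demands are $D_t:=d_{t+1}-d_t$. Its total demand is $D=R-d_1$. Define

$$E_j:=\sum_{t=1}^n\bigl(R-d_{\max\{j,t+1\}}\bigr)\in[0,nD],\qquad \Gamma:=nD+n\max_j|c_j| .$$

Choose any integer $\pi\ge\Gamma+P$, and put $\lambda:=\pi(d_n-d_1)+\Gamma$. The production costs are

$$l^m=\pi,\qquad l^r=f^m_j=0,\qquad f^r_j=\lambda-\pi(d_j-d_1)-E_j+nc_j .$$

Note that $0\le f_j^r\le3\pi D$. All holding costs equal 1, except that $h^m_n=3\pi$.

**Lemma 4** *Concatenate blocks that have the same $\pi$. Let $z$ and $z'$ denote the return stocks entering and leaving a block.*

1. *If $z+d_j\ge0$, the block can be operated with $z'=z+d_j$, with no serviceables entering or leaving, at cost $\lambda+n(z'+c_j)$.*
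2. *For any plan, charges can be assigned to the blocks so that their sum is at most the cost of the plan and the following holds. Each block is either charged at least $\lambda+P$, or has $z'=z+d_j$ for some $j$ and is charged at least $\lambda+n(z'+c_j)$.*

*Proof.* For the first part, manufacture $D_t$ in each period $t<j$ and remanufacture $R-d_j$ in period $j$. The total stock in period $t$ is $z'+R-d_{\max\{j,t+1\}}$. The cost is
$$f^r_j+\pi(d_j-d_1)+nz'+E_j=\lambda+n(z'+c_j).$$

For the second part, charge each block its own costs, but pass $2\pi q_n$ of the holding cost $3\pi q_n$ to the next block. For the last block, discard this amount.

Consider a block that receives $q_0$ serviceables and manufactures $x$ items in total. Let $j$ be its first remanufacturing period, with $j=n+1$ if there is none. The demand before period $j$ must be met, so $q_0+x\ge d_j-d_1$.

If $j=n+1$, the charge is at least $\pi(R-d_1)\ge\lambda-\Gamma+\pi\ge\lambda+P$. If $j\le n$, the charge is at least

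$$f^r_j+\pi(x+2q_0+q_n)\ge\lambda-\Gamma+\pi\bigl(x+2q_0+q_n-(d_j-d_1)\bigr).$$

By integrality this is at least $\lambda+P$, unless $q_0=q_n=0$ and $x=d_j-d_1$. In that remaining case the block remanufactures $R-d_j$ items, so $z'=z+d_j$. Its cumulative manufacturing is in every period at least that of the plan in the first part. The same then holds for its total stock, so the charge is at least $\lambda+n(z'+c_j)$. $\square$

**Theorem 2** *Seasonal ELSR is PSPACE-hard for moderate instances with exactly one exceptional period per season. This holds even if manufacturing has no set-up cost, returns arrive once per season, and all holding cost coefficients but one equal 1.*

*Proof.* Take a menu from Lemma 3 with threshold $G$. Let the season be its block, with $R=-d_1$ and $P=n(G+1)$. Then $D=2R$ and $f^r_j\le3\pi D\le HD$, so the instance is moderate.

If the menu is null, the first part of Lemma 4 gives $\rho\le\lambda$. If it is positive, the second part and Lemma 1 give $\mathrm{OPT}(N)\ge\lambda N+n(N/G-G)$, so $\rho>\lambda$. $\square$

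The same block gives a lower bound for finite horizons. We use the exponential time hypothesis (ETH) in the following form, which follows from the sparsification lemma [6] and the standard reduction from 3-SAT. There is a $\delta>0$ such that Subset Sum with $\nu$ nonnegative integers of $O(\nu)$ bits cannot be solved in time $2^{\delta\nu}\nu^{O(1)}$. Splitting such a problem into $k$ lists is a standard device, used for $k$-SUM in [9].

**Theorem 3** *Under ETH, there is a $\delta>0$ such that, for every fixed $k\ge2/\delta$, ELSR with $k$ exceptional periods cannot be solved in time $O(L^{\delta k})$, where $L$ is the input length.*

*Proof.* Take a Subset Sum instance with target $A$. Pad it with zeros and split it into $k$ groups of $\lceil\nu/k\rceil$ numbers. Each group has $n=2^{\lceil\nu/k\rceil}$ subset sums, counted with multiplicity.

For $i<k$, menu $i$ has the move $(d,-(k-i)d)$ for each subset sum $d$ of group $i$. Menu $k$ has the move $(d-A,0)$ for each subset sum $d$ of group $k$. If we start at level 0 and make one move from each menu in order, the total cost equals the final level. It is therefore nonnegative, and it can be zero exactly when some subset sums to $A$.

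Concatenate the $k$ blocks with a common $\pi$ and $P=kng+1$, where $g$ bounds all $|c_j|$. Let $\lambda_i$ be the value of $\lambda$ for block $i$. By Lemma 4, block $i$ is always charged at least $\lambda_i-ng$. A single block charged at least $\lambda_i+P$ therefore makes the total exceed $\sum_i\lambda_i$. Hence the optimal cost is at most $\sum_i\lambda_i$ exactly when some subset sums to $A$.

The instance has length $2^{\nu/k}\nu^{O(1)}$ and can be built in time $2^{2\nu/k}\nu^{O(1)}$. An $O(L^{\delta k})$ algorithm would contradict ETH. $\square$

## 4 Dynamic programs for instances with few exceptional periods

### 4.1 Characterization of an optimal solution

For each pattern of set-ups, ELSR is a linear program over a face of the feasible polyhedron. So among the optimal plans that maximize $\sum_tY_t$, there is a vertex of this polyhedron. Fix such a plan, which is integral. The next lemma is the exchange argument of [1, Lemma 1].

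**Lemma 5** *Let $s<t$ be consecutive remanufacturing periods with no exceptional period in $[s,t-1]$. Then $Y_s=\mathcal R_s$. If $l^r=0$, this also holds for the last remanufacturing period $s$, with $t=T+1$.*

*Proof.* Otherwise $p_s,\dots,p_{t-1}\ge1$. Remanufacture one more item in $s$ and, if $t\le T$, one fewer in $t$. The cost does not increase and $\sum_tY_t$ does, a contradiction. $\square$

Form a bipartite graph whose two sides are the distinct values of $X_t$ and the distinct values of $Y_t$, for $0\le t\le T$. Join $X_t$ to $Y_t$ whenever $q_t=0$. The *anchors* are the $X$-value 0 and the $Y$-values in $\{\mathcal R_0,\dots,\mathcal R_T\}$.

**Lemma 6** *Every component of this graph contains an anchor.*

*Proof.* In a component without an anchor, add $\varepsilon$ to all $X$-values and subtract $\varepsilon$ from all $Y$-values. The plan remains feasible for small $\varepsilon$ of either sign, so it is not a vertex. $\square$

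For seasonal instances we also need to bound the stock. Put
$$\hat H:=\sum_{t=1}^n\min\{h^r_t,h^m_t\},\qquad \theta:=\lceil H/\hat H\rceil,\qquad \kappa:=4n\theta+2,\qquad C:=13\kappa .$$
In a moderate instance, any $s\le t$ and $j:=\lfloor(t-s)/n\rfloor$ satisfy

$$\mathcal R_t-\mathcal R_s\ge jD/3,\qquad(\mathcal R_t-\mathcal D_t)-(\mathcal R_s-\mathcal D_s)\le D-jD/3. \tag{3}$$

**Lemma 7** *In a moderate instance with $l^m=l^r=0$, every optimal plan for $N$ seasons has $e_t\le CD$ for all $t\le(N-C)n$.*

*Proof.* Call $j\in\{0,\dots,N\}$ *low* if $e_{jn}\le\kappa D$. In particular, 0 is low. Let $i<N$ be low, and let $j$ be the next low index, or $N$ if there is none. We show that $\ell:=j-i\le12\kappa$. This proves the lemma, because the total stock falls by at most $D$ per season.

Put $a:=in$ and $b:=jn$. Let $\bar Y:=Y_b$ if $j$ is low, and $\bar Y:=\infty$ otherwise. For $a<t<b$, and also for $t=b$ if $j$ is not low, replace the plan by

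$$X'_t:=\max\Bigl\{X_a,\ \max_{a<s\le t}\bigl(\mathcal D_s-\min\{\mathcal R_s,\bar Y\}\bigr)\Bigr\},\qquad Y'_t:=\max\{Y_t,\ \mathcal D_t-X'_t\}.$$

The sequence $X'_t$ is nondecreasing and at most $X_t$. The sequence $Z_t:=\mathcal D_t-X'_t$ satisfies $Z_t=\min\{Z_{t-1}+D_t,\mathcal R_t,\bar Y\}$ and $Z_a\le Y_a$, so it is nondecreasing. Hence $Y'_t$ is nondecreasing and at most $\min\{\mathcal R_t,\bar Y\}$.

The new plan is therefore feasible. It has $p'_t\le p_t$ and $q'_t\le q_t$ in every period. Its additional set-ups cost at most $2n\ell HD\le2n\ell\theta\hat HD$.

By the definition of $X'_t$, the stock $e'_t$ is at most the largest of

$$e_a+(\mathcal R_t-\mathcal D_t)-(\mathcal R_a-\mathcal D_a),\qquad \max_{a<s\le t}\bigl((\mathcal R_t-\mathcal D_t)-(\mathcal R_s-\mathcal D_s)\bigr),\qquad p_b-(\mathcal R_b-\mathcal R_t),$$

where the last term is present only if $j$ is low. Omit the first and last $3\kappa$ seasons of the interval. In the remaining seasons, (3) gives $e'_t\le D$. These seasons start at indices that are not low, so $e_t>(\kappa-1)D$ there.

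If $\ell>6\kappa$, we thus save at least $(\ell-6\kappa)\,4n\theta\hat HD$ in holding costs. Optimality requires $2(\ell-6\kappa)\le\ell$, that is, $\ell\le12\kappa$. $\square$

### 4.2 Dynamic programming algorithm for a finite horizon

**Theorem 4** *ELSR with time invariant unit costs and $k$ exceptional periods can be solved with $T^{O(k+1)}$ arithmetic operations.*

*Proof.* By Lemma 5, at most $k+1$ of the $Y$-values are not anchors. By Lemma 6, every value is then joined to an anchor by a path with at most $2k+3$ edges. Crossing an edge replaces a value $v$ by $\mathcal D_t-v$ for some $t$. All $X_t$ and $Y_t$ therefore lie in a set of at most $(2k+4)(T+1)^{2k+4}$ numbers, which can be listed from the input.

Take the triples $(t,X,Y)$ with $X,Y$ in this set as nodes, and the feasible one-period transitions with their costs as arcs. A shortest path from $(0,0,0)$ to a node with $t=T$ is an optimal plan. $\square$

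### 4.3 Computing the long-run cost using a minimum mean cycle

**Theorem 5** *For moderate instances, seasonal ELSR is in PSPACE and can be solved in pseudo-polynomial time. If in addition no period is exceptional, then $\rho$ and an eventually periodic plan attaining it can be computed in polynomial time.*

*Proof.* First let $l^m=l^r=0$. Take the nodes $(t\bmod n,p,q)$ with integers $p,q\ge0$ and $p+q\le CD$. Let the arcs be the feasible one-period transitions with their costs. Keep only the nodes reachable from $(0,0,0)$.

Every cycle of this graph yields an eventually periodic plan. Conversely, by Lemma 7, an optimal plan without its last $C$ seasons is a walk in the graph. This walk decomposes into cycles and a path whose length is bounded independently of $N$. Hence $\rho$ equals $n$ times the minimum mean cost of a cycle.

The graph has pseudo-polynomial size, and a minimum mean cycle can be found in time polynomial in that size [7]. Alternatively, a path and a simple cycle can be guessed node by node in polynomial space. This gives membership in NPSPACE, which equals PSPACE [11].

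Now suppose that no period is exceptional. Then $\theta=1$ and $C=O(n)$. Take the plan of Section 4.1 and any $t\le(N-C)n$. Lemmas 5 and 6 provide indices $u,v,w\ge0$ with $u\le t$, $v\le w$ and

$$Y_t=\mathcal R_u,\qquad X_w=X_t,\qquad q_w=0,\qquad Y_w=\mathcal R_v .$$

Consequently

$$p_t=\mathcal R_t-\mathcal R_u,\qquad q_t=(\mathcal D_w-\mathcal D_t)+(\mathcal R_u-\mathcal R_v). \tag{4}$$

Since $p_t\le CD$, (3) gives $t-u=O(Cn)$. Nothing is manufactured between $t$ and $w$, and the total stock at the earlier of the two is at most $CD$. So (3) also gives $|w-t|=O(Cn)$ and $e_w\le(C+1)D$. The last bound implies $w-v=O(Cn)$.

By periodicity, (4) depends only on $t\bmod n$ and these three differences. Only $O(n^7)$ nodes are therefore needed, and they can be listed from the input. The cycle argument applies unchanged to the subgraph on these nodes.

Finally, general unit costs add to the cost of a plan the amount

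$$N\bigl(l^m(D-R)+l^rR\bigr)+l^me_T-l^rp_T .$$

The last two terms are bounded for the eventually periodic plan found above, so $\mathrm{OPT}(N)=O(N)$. Holding costs are positive and $p_{T-jn}\ge p_T-jR$, so every optimal plan has $p_T=O(\sqrt N)$. Since $l^me_T\ge0$, unit costs increase $\rho$ by exactly $l^m(D-R)+l^rR$, and the same plan attains it. $\square$

Theorems 1, 2 and 5 give the following corollary. Its last statement holds because comparing the value of a mixed-integer linear program with a bound is in NP.

**Corollary 1** *On moderate instances, seasonal ELSR is PSPACE-complete both with one exceptional period per season and with time invariant costs. Unless NP=PSPACE, in neither case can a mixed-integer linear program with minimum value $\rho$ be constructed in polynomial time.*

## 5 Conclusion and open problems

The polynomial solvability shown in [1] survives varying set-up and holding costs and, for moderate instances, an infinite seasonal horizon. The holding cost condition leaves much less room. Over a finite horizon, $k$ violations lead to a running time exponent of $\Theta(k)$ under ETH. Over a seasonal horizon, one violation per season already gives PSPACE-completeness.

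Several questions remain. Theorem 2 uses remanufacturing set-up costs that vary within the season, and we do not know whether it holds when the exceptional holding cost is the only cost that varies. Our polynomial algorithm does not cover instances outside Definition 1, where a lot may span exponentially many seasons. Finally, Theorems 3 and 4 leave open the best constant multiplying $k$ in the exponent.
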